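\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\dbS}{\mathbb S}

\begin{document}

\title{A Short Proof of the Minimax Sequential Testing Theorem for Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of an observed Poisson process is one of two given numbers, and no prior distribution is available. Mei and Wang characterized the least favorable distributions of the resulting sequential testing problem as the zeros of a function $h$, and showed that a zero exists when a certain constant $\gamma^*$ is negative. We derive their theorem from one inequality, obtained by freezing the terminal decision, and one integral equation, obtained by conditioning on the first jump. The same two facts give $\gamma^*$ in closed form and show that $h$ has exactly one zero if $\gamma^*<0$ and none otherwise.
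\end{abstract}

\paragraph{MSC codes} Primary: 60G40, 62C20. Secondary: 62L10.

\section{Introduction}

A Poisson process $X$ has intensity $\lambda_0$ or $\lambda_1$, where $\lambda_1>\lambda_0>0$. An observer chooses when to stop watching $X$ and which intensity to announce, and pays for the time spent and for a wrong answer. For a given prior distribution, Peskir and Shiryaev \cite{PS} proved that one should stop either at once or when the posterior odds leave an interval $(\alpha^*,\beta^*)$. Dayanik and Sezer \cite{DS} treated compound Poisson observations.\smallskip

Without a prior, one looks for a rule that does best against the least favorable one. This approach to sequential testing goes back to Wald \cite{Wald} and to Arrow, Blackwell and Girshick \cite{ABG}. Ernst and Mei \cite{EM} carried it out for the drift of a diffusion, and Mei and Wang \cite{MW} for the intensity of a Poisson process. The main result of \cite{MW}, Theorem 4.1 there, is the subject of this paper. We know of no proof of it other than the original.\smallskip

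That proof computes both one-sided derivatives of the risk with respect to the prior, which leads to an equation $h=0$. To find a root, it shows that the exit time is almost surely continuous in the prior, and for this it must exclude an exact hit of the upper boundary. As that boundary is irregular, a second exit time appears in the limit at $\beta^*$. Dominated convergence and the formulas of It\^o and Dynkin then identify $h(\beta^*-)$.\smallskip

None of these steps is needed here. We split the Bayes risk into the parts incurred under the two hypotheses. With the terminal decision frozen, the risk is affine in the prior probability with slope $h$, and this replaces the derivative computations. Conditioning on the first jump expresses each part through an indefinite integral of a bounded function. This one formula gives both the continuity of $h$ and its limit at $\beta^*$. The only result we quote is the theorem of \cite{PS} that defines $\alpha^*$ and $\beta^*$, which is also the starting point of \cite{MW}.\smallskip

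Both tools are classical. That a Bayes rule with constant risk is minimax is a basic principle of decision theory; see \cite{ABG,Wald}. Conditioning on the first jump is the method of \cite{DS}, and differential-difference equations for the error probabilities and mean duration of a Poisson sequential test go back to Dvoretzky, Kiefer and Wolfowitz \cite{DKW}. The objects $h$, $f_0$, $f_1$, $\gamma^*$ below and the identity $h(\beta^*-)=\gamma^*$ are due to \cite{MW}.\smallskip

Section \ref{sec:for} states the problem. Section \ref{sec:stp} proves two lemmas, and Section \ref{sec:mst} deduces the theorem and then sharpens it in a corollary. Sections \ref{sec:ill} and \ref{sec:num} apply the corollary to two examples, and Section \ref{sec:con} concludes.

\section{Formulation}\label{sec:for}

We test $H_0:\lambda=\lambda_0$ against $H_1:\lambda=\lambda_1$. Let $\PP_i$ be the law of $X$ under $H_i$, with $X_0=0$, and let $\dbS$ be the set of stopping times of $X$. The likelihood ratio of $\PP_1$ to $\PP_0$ at time $t$ is
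\[
L_t=\rho^{X_t}e^{-ct},\qquad\text{where } c=\lambda_1-\lambda_0>0,\quad \rho=\lambda_1/\lambda_0>1 .
\]

1. A prior is identified with its odds $\psi\in(0,\infty)$ in favor of $H_1$. Time costs one per unit, wrongly accepting $H_0$ costs $a>0$, and wrongly accepting $H_1$ costs $b>0$. The risk of stopping at $\tau$ and then taking the best decision for the prior $\psi$ is
\begin{equation}\label{risk}
\bar J(\psi;\tau)=\frac1{1+\psi}\,\EE_0\Big[\int_0^\tau(1+\psi L_t)\,dt+(a\psi L_\tau)\wedge b\Big].
\end{equation}
The Bayes problem is to attain $V(\psi)=\inf_{\tau\in\dbS}\bar J(\psi;\tau)$. Its solution $\tau^*(\psi)$ is recalled in Section \ref{sec:stp}.\smallskip

2. The minimax problem of \cite{MW} asks for a pair $(\psi^*,\tau^*)$ with
\begin{equation}\label{minimax}
\bar J(\psi^*;\tau^*)=\inf_{\tau\in\dbS}\sup_{\psi>0}\bar J(\psi;\tau).
\end{equation}
Note that the right-hand side is at least $V(\varphi)$ for every $\varphi>0$.\smallskip

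3. As in \cite{MW}, solutions are sought as saddle points. We say that $\varphi_0$ is a \emph{least favorable distribution}, and that $\tau^*(\varphi_0)$ with this prior is \emph{optimal for the minimax problem}, if
\begin{equation}\label{saddle}
\bar J(\psi;\tau^*(\varphi_0))\le\bar J(\varphi_0;\tau^*(\varphi_0))\le\bar J(\varphi_0;\tau)
\quad\text{for all }\psi>0,\ \tau\in\dbS .
\end{equation}
The second inequality always holds, the middle term being $V(\varphi_0)$. Clearly \eqref{saddle} implies \eqref{minimax} for the pair $(\varphi_0,\tau^*(\varphi_0))$.

\section{Sequential testing and two auxiliary results}\label{sec:stp}

If $c\le 1/a+1/b$, then $\tau^*(\psi)=0$ solves the Bayes problem, because the bracket in \eqref{risk} is nondecreasing in $\tau$ along every path. Indeed, its jumps are nonnegative. Between jumps, with $y=\psi L_\tau$, its derivative is $1+y$ when $y>b/a$, and is $1+y-cay\ge1-ay/b>0$ when $y<b/a$.

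For the rest of this section let $c>1/a+1/b$. The following is Theorem 2.1 of \cite{PS}, written in terms of odds.

\begin{theorem}[Peskir and Shiryaev]\label{PSthm}
There are constants $0<\alpha^*<b/a<\beta^*<\infty$ such that, for every $\varphi>0$, the stopping time
\[
\tau^*(\varphi)=\inf\{t\ge0:\varphi L_t\notin(\alpha^*,\beta^*)\}
\]
satisfies $\bar J(\varphi;\tau^*(\varphi))=V(\varphi)$.
\end{theorem}

In particular $\tau^*(\varphi)$ is finite $\PP_0$-a.s. Writing $\tau=\tau^*(\varphi)$ and $\varPsi_t=\varphi L_t$, define the nonnegative Borel functions
\begin{align*}
u(\varphi)&=\EE_0\big[\tau+b\,I(\varPsi_\tau\ge\beta^*)\big],\\
v(\varphi)&=\EE_0\Big[\int_0^\tau\varPsi_t\,dt+a\varPsi_\tau I(\varPsi_\tau\le\alpha^*)\Big].
\end{align*}
The pair $(u,v)$ equals $(0,a\varphi)$ for $\varphi\le\alpha^*$ and $(b,0)$ for $\varphi\ge\beta^*$. Both functions are bounded, since
\begin{equation}\label{sum}
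u(\varphi)+v(\varphi)=(1+\varphi)V(\varphi)\le(1+\varphi)\bar J(\varphi;0)\le b .
\end{equation}
Put $h(\varphi)=v(\varphi)/\varphi-u(\varphi)$, so that $h=a$ on $(0,\alpha^*]$ and $h=-b$ on $[\beta^*,\infty)$. For $\varphi\in[\alpha^*,\beta^*)$, an exit from below happens exactly at $\alpha^*$, as $L$ has no downward jumps. Hence on this interval
\begin{equation}\label{h}
h(\varphi)=\Big(\frac{a\alpha^*}{\varphi}+b\Big)\PP_0\big(\varphi L_{\tau^*(\varphi)}<b/a\big)-b
+\EE_0\int_0^{\tau^*(\varphi)}(L_t-1)\,dt,
\end{equation}
which is the definition of $h$ in \cite{MW}.

\begin{lemma}\label{lem:line}
For all $\varphi,\psi>0$,
\begin{equation}\label{line}
\begin{split}
V(\psi)\le\bar J(\psi;\tau^*(\varphi))&\le u(\varphi)+\frac{\psi}{1+\psi}\,h(\varphi)\\
&=V(\varphi)+\frac{(\psi-\varphi)\,h(\varphi)}{(1+\psi)(1+\varphi)} .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Take $\tau=\tau^*(\varphi)$ in \eqref{risk}. Bound the minimum by $a\psi L_\tau$ on $\{\varphi L_\tau\le\alpha^*\}$ and by $b$ on $\{\varphi L_\tau\ge\beta^*\}$. This gives $(1+\psi)\bar J(\psi;\tau)\le u(\varphi)+\psi v(\varphi)/\varphi$, which is the second inequality. The equality holds because $V(\varphi)=u(\varphi)+\frac{\varphi}{1+\varphi}h(\varphi)$ by \eqref{sum}.
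\end{proof}

Next we recall the definition of $\gamma^*$. Set $r=\alpha^*/\beta^*$ and
\[
\cA f(x)=-cxf'(x)+\lambda_0[f(\rho x)-f(x)] .
\]
Let $f_0$ and $f_1$ solve
\begin{align}
\cA f_0&=0\ \text{ in }(r,1),& f_0(1)&=1,& f_0&=0\ \text{ on }(1,\infty),\label{f0}\\
\cA f_1&=1-x\ \text{ in }(r,1),& f_1(1)&=0,& f_1&=-b\ \text{ on }(1,\infty).\label{f1}
\end{align}
A solution is required to be continuous on $[r,1]$ and to satisfy the equation outside a finite set. Each problem of this form has exactly one solution: on the intervals $[\rho^{-1},1]$, $[\rho^{-2},\rho^{-1}],\dots$ in turn, it is a linear first-order ordinary differential equation with a known value at the right endpoint. Define
\begin{equation}\label{gamma}
\gamma^*=\frac{ar-f_1(r)}{f_0(r)} .
\end{equation}
The denominator is not zero. Indeed, \eqref{f0} integrates to $f_0(x)=1+\frac{\lambda_0}{c}\int_x^{\rho x}f_0(y)\frac{dy}{y}$ on $[r,1]$, and at a largest zero of $f_0$ in $[r,1]$ the right-hand side would be at least $1$.

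\begin{lemma}\label{lem:jump}
The function $h$ is continuous on $[\alpha^*,\beta^*)$, and $h(\beta^*-)=\gamma^*$.
\end{lemma}

\begin{proof}
Let $w=u$ and $q(y)=1$, or let $w=v$ and $q(y)=y$. Fix $\varphi\in[\alpha^*,\beta^*)$. Until its first jump, $\varPsi$ follows the curve $\varphi e^{-ct}$, which reaches $\alpha^*$ at time $s=c^{-1}\log(\varphi/\alpha^*)$. The jump comes at an exponential time of rate $\lambda_0$ and multiplies $\varPsi$ by $\rho$, after which the process starts afresh. Therefore
\[
w(\varphi)=e^{-\lambda_0s}w(\alpha^*)+\int_0^se^{-\lambda_0t}\big[q(\varphi e^{-ct})+\lambda_0w(\rho\varphi e^{-ct})\big]dt .
\]
With $m=\lambda_0/c$ and the substitution $y=\varphi e^{-ct}$, this reads
\begin{equation}\label{jump}
\varphi^mw(\varphi)=(\alpha^*)^mw(\alpha^*)+\frac1c\int_{\alpha^*}^{\varphi}y^{m-1}\big[q(y)+\lambda_0w(\rho y)\big]dy .
\end{equation}
The integrand does not depend on $\varphi$ and is bounded by \eqref{sum}. So $u$, $v$ and $h$ are continuous on $[\alpha^*,\beta^*)$ and have finite left limits at $\beta^*$.

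The integrand is then continuous except possibly at $y=\beta^*/\rho$, and differentiating \eqref{jump} gives
\begin{equation}\label{ode}
\cA u(\varphi)=-1,\qquad \cA v(\varphi)=-\varphi\qquad\text{for }\varphi\in(\alpha^*,\beta^*),\ \varphi\ne\beta^*/\rho .
\end{equation}
Let $g(x)=v(\beta^*x)/\beta^*-u(\beta^*x)$ for $x\neq1$, and $g(1)=g(1-)=h(\beta^*-)$. Since $\cA$ commutes with rescaling of the variable, \eqref{ode} shows that $\cA g=1-x$ in $(r,1)\setminus\{1/\rho\}$. Also $g=-b$ on $(1,\infty)$. By uniqueness, $g=f_1+h(\beta^*-)f_0$. Evaluating at $x=r$, where $g(r)=ar$, we get $h(\beta^*-)=\gamma^*$.
\end{proof}

\section{Minimax sequential testing}\label{sec:mst}

We now determine when \eqref{saddle} holds. Observe first that $\bar J(\psi;0)=((a\psi)\wedge b)/(1+\psi)$ has its only maximum at $\psi=b/a$. So a prior $\varphi_0$ with $\tau^*(\varphi_0)=0$ is least favorable exactly when $\varphi_0=b/a$.\smallskip

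(1) Let $c\le1/a+1/b$. Then $\tau^*(\varphi_0)=0$ for every $\varphi_0$, and the observation settles this case.\smallskip

(2) Let $c>1/a+1/b$. A prior $\varphi_0\notin(\alpha^*,\beta^*)$ is not least favorable, by the observation, and it has $h(\varphi_0)\ne0$. So let $\varphi_0\in(\alpha^*,\beta^*)$.

If $h(\varphi_0)=0$, then \eqref{line} gives $\bar J(\psi;\tau^*(\varphi_0))\le V(\varphi_0)$ for all $\psi$. Thus \eqref{saddle} holds, and with it \eqref{minimax}.

Conversely, suppose that $(\varphi_0,\tau^*(\varphi_0))$ satisfies \eqref{saddle}, or merely \eqref{minimax}. Then $V(\varphi_0)\ge V(\varphi)$ for all $\varphi$, and \eqref{line} with $\psi=\varphi_0$ gives $(\varphi_0-\varphi)h(\varphi)\ge0$. So $h\ge0$ to the left of $\varphi_0$ and $h\le0$ to the right. By continuity $h(\varphi_0)=0$.

Finally, $h(\alpha^*)=a>0$. If $\gamma^*<0$, then Lemma \ref{lem:jump} and the intermediate value theorem provide a zero of $h$ in $(\alpha^*,\beta^*)$. This completes the proof of the following theorem.

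\begin{theorem}[Mei and Wang {\cite[Theorem 4.1]{MW}}]\label{main}
{\rm(1)} Let $\lambda_1-\lambda_0\le1/a+1/b$. Then $\tau^*=0$ is optimal for the minimax problem, and $b/a$ is the only least favorable distribution.\smallskip

{\rm(2)} Let $\lambda_1-\lambda_0>1/a+1/b$ and $\varphi_0>0$. Then $\tau^*(\varphi_0)$ is optimal for the minimax problem, with $\varphi_0$ least favorable, if and only if $h(\varphi_0)=0$. If $\gamma^*<0$, then $(\alpha^*,\beta^*)$ contains a least favorable distribution.
\end{theorem}

The remainder of the paper goes beyond this theorem. Relations \eqref{line} and \eqref{ode} also make its sufficient condition explicit and show that it is necessary.

\begin{corollary}\label{cor}
Let $\lambda_1-\lambda_0>1/a+1/b$. Then
\begin{equation}\label{closed}
\gamma^*=\frac{(1+\beta^*)^2}{(\lambda_1-\lambda_0)\beta^*}-b .
\end{equation}
Exactly one $\varphi_0$ satisfies \eqref{saddle} if $\gamma^*<0$, and none does if $\gamma^*\ge0$.
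\end{corollary}

\begin{proof}
By \eqref{risk} and \eqref{sum}, $U=u+v$ is finite and is an infimum of concave functions, so it is continuous on $(0,\infty)$. By \eqref{line}, $U(\psi)\le u(\varphi)+\psi v(\varphi)/\varphi$ with equality at $\psi=\varphi$. Hence $\varphi U'(\varphi)=v(\varphi)$ wherever $U'(\varphi)$ exists, and the sum of the two equations in \eqref{ode} becomes
\[
c\,v(\varphi)=1+\varphi+\lambda_0[U(\rho\varphi)-U(\varphi)] .
\]
As $U=b$ on $[\beta^*,\infty)$, we obtain $v(\beta^*-)=(1+\beta^*)/c$. Letting $\varphi\uparrow\beta^*$ in $h(\varphi)=(1+1/\varphi)v(\varphi)-U(\varphi)$ proves \eqref{closed}.

Adding \eqref{line} to the same inequality with $\varphi$ and $\psi$ exchanged gives $(\psi-\varphi)(h(\varphi)-h(\psi))\ge0$, so $h$ is nonincreasing. If $h$ had two zeros, or had a zero while $\gamma^*\ge0$, it would therefore vanish on an open subinterval of $(\alpha^*,\beta^*)\setminus\{\beta^*/\rho\}$. On that subinterval $u=V$ is constant by \eqref{line}, so $\cA u=-1$ forces $u(\rho\varphi)<u(\varphi)$. But $h(\rho\varphi)\le0$ there, and \eqref{line} gives
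\[
u(\varphi)=V(\varphi)\le u(\rho\varphi)+\frac{\varphi}{1+\varphi}\,h(\rho\varphi)\le u(\rho\varphi).
\]
This contradiction and Theorem \ref{main} finish the proof.
\end{proof}

In the variable $\pi=\varphi/(1+\varphi)$, the number \eqref{closed} is the left derivative of the Bayes risk at the upper boundary, where the solution of \cite{PS} has continuous but not smooth fit.

\section{Illustrative example}\label{sec:ill}

The condition $\gamma^*<0$ can fail. Take $\lambda_0=1$, $\lambda_1=3$ and $a=b=2$, so that $c=2>1/a+1/b$. Since $\beta^*>1$, formula \eqref{closed} gives
\[
\gamma^*=\frac{(\beta^*-1)^2}{2\beta^*}>0 .
\]
Thus $h$ is positive on $(0,\beta^*)$ and jumps to $-b$ at $\beta^*$. No pair $(\varphi_0,\tau^*(\varphi_0))$ is a saddle point, although the two errors cost the same.

\section{Numerical example}\label{sec:num}

Take $\lambda_0=1$, $\lambda_1=5$ and $a=b=2$, as in \cite{MW,PS}. By \eqref{closed}, $\gamma^*<0$ is equivalent to $\beta^*<3+2\sqrt2$. The value $\beta^*\approx2.390$ reported in \cite{MW} is well inside this range and gives $\gamma^*\approx-0.798$. The figure in \cite{MW} is $-0.788$; the algorithm there uses \eqref{gamma}, which also requires approximations of $\alpha^*$, $f_0$ and $f_1$. By Corollary \ref{cor}, the least favorable distribution in this example is unique.

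\section{Concluding remarks}\label{sec:con}

Once the Bayes problem is solved, the minimax theorem follows from the inequality \eqref{line} and the integral equation \eqref{jump}. The first holds for any observed process whose Bayes rules are two-sided likelihood ratio tests. The second uses the Poisson structure, and it applies whether or not the stopping boundaries are regular.

\end{document}
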